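# The Spectrum of a Randomly Initialised Permutation Equivariant Layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** A permutation equivariant weight matrix on $(\mathbb R^n)^{\otimes k}$ has one weight for each orbit basis diagram with at most $n$ blocks. We study its eigenvalues and singular values when these weights are independent standard Gaussians. We show that the circular law has a sharp threshold at $k=\frac12 n\log n$, and that for smaller $k$ the spectrum is governed by longest increasing subsequences. In particular, the *bulk* of the logarithmic spectrum follows the Tracy–Widom law when $1\ll k\ll n^{3/5}$, becomes Gaussian as $k$ grows, and returns to the Tracy–Widom law in a window around $k=n\log 2$.

## 1 Introduction

The singular values of a weight matrix at initialisation control how signals and gradients pass through a neural network [14]. For a dense layer with independent entries, they follow the quarter-circle law, and the eigenvalues follow the circular law. An equivariant layer repeats each weight many times, so these laws need not apply.

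Maron et al. [9] classified the linear permutation equivariant layers between tensor powers of $\mathbb R^n$. Pearce-Crump [12] obtained them from the orbit basis of the partition algebra, and emphasised that they depend on how $n$ compares with the tensor order. Godfrey et al. [5] and Pearce-Crump and Knottenbelt [13] then studied how to apply them efficiently. The implementation that accompanies [12] draws each orbit weight independently from $\mathcal N(0,1)$. We ask what the spectrum of the resulting matrix is, as $n$ and $k$ vary together.

The closest earlier results concern a finite group acting on itself. Meckes [10] found the limiting spectra of random convolution operators on abelian groups. Adamczak [1] treated non-abelian groups by splitting the operator into Fourier blocks, and obtained the circular and quarter-circle laws for $S_n$. We also begin with a block decomposition. However, the action on $[n]^k$ has stabilisers, and these put the blocks on very different scales. Fulman [4] showed that the decomposition of $(\mathbb R^n)^{\otimes k}$ into irreducibles approaches the Plancherel measure, with a cutoff at $k=\frac12n\log n$. The Gaussian models of Ramgoolam [15] also use permutation symmetry, but there only the law of the matrix is invariant. We know of no earlier limit theorem for the spectrum of the layers in [12].

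Our answer is combinatorial. Take a tuple $I\in[n]^k$ and keep only the first occurrence of each value. Let $T(I)$ be the length of the resulting word, and let $L(I)$ be the length of its longest increasing subsequence. We prove that the squared singular values, and the squared moduli of the eigenvalues, are approximated by the $n^k$ numbers

$$
n^k\,\binom{n}{T(I)}^{-1}\,T(I)^{L(I)/2}, \tag{1}
$$

with mean logarithmic error $O(e^{k/n}\log k)$ (Theorem 9). Theorems 10 and 12 then give the following picture as $k\to\infty$.

| Range of $k$ | Bulk of the spectrum |
|---|---|
| $k\ll n^{3/5}$ | Tracy–Widom on a logarithmic scale |
| $\lvert k-n\log2\rvert\ll n^{2/3}\log n$ | Tracy–Widom on a logarithmic scale |
| far from both ranges above, and $k\le\frac13n\log n-\omega(n)$ | Gaussian on a logarithmic scale |
| $k\le\frac12n\log n-\omega(n)$ | tends to $0$ after division by $n^{k/2}$ |
| $k\ge\frac12n\log n+\omega(n)$ | circular and quarter-circle laws after division by $n^{k/2}$ |

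The Tracy–Widom law usually describes one extreme eigenvalue. Here it is the limiting histogram of all of them. We also find the laws at both crossovers, and we give an initialisation that restores the circular law in every regime.

## 2 Representations and Random Partitions

Throughout, $n,k\ge2$ and $N=n^k$. Logarithms are natural, $(n)_t$ is the falling factorial, $S(k,t)$ is the Stirling number of the second kind, and $C$ denotes an absolute constant.

Let $V_\lambda$ be the real orthogonal irreducible representation indexed by an integer partition $\lambda$, with character $\chi^\lambda$ and dimension $f^\lambda$. We write $\bar\lambda$ for $\lambda$ without its first row, and $\mu\prec\lambda$ if $\lambda_{i+1}\le\mu_i\le\lambda_i$ for all $i$. The smallest such $\mu$ is $\bar\lambda$.

For $0\le t\le n$, let $K_t\le S_n$ be the pointwise stabiliser of $[t]$. For $\lambda\vdash n$, let $V_\lambda^t$ be the space of $K_t$-fixed vectors. Pieri's rule [17] states that, under $S_t$,

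$$
V_\lambda^t=\bigoplus_{\mu\prec\lambda,\ |\mu|=t}V_{\lambda,\mu},\qquad V_{\lambda,\mu}\cong V_\mu. \tag{2}
$$

It also gives $\sum_{\lambda\vdash n,\ \lambda\succ\mu}f^\lambda=\binom ntf^\mu$ for $\mu\vdash t$.

The **Plancherel measure** on partitions of $t$ is $\mathrm{Pl}_t(\mu)=(f^\mu)^2/t!$. By Schensted's theorem, $\mu_1$ is then distributed as the length of the longest increasing subsequence of a uniform permutation of $[t]$. A **Ginibre matrix** of size $m$ has independent real $\mathcal N(0,1/m)$ entries.

We use four further results.

**(A)** Okounkov and Olshanski [11, (0.9) and (0.14)], applied to the conjugate partition $\mu'$ of $\mu\vdash t$, give
$$
(t)_r\,\frac{f^{\mu/(r)}}{f^\mu}=\sum_{1\le i_1<\dots<i_r\le\mu_1}\ \prod_{p=1}^r(\mu'_{i_p}+r-p),
$$
where $f^{\mu/(r)}$ counts standard skew tableaux.

**(B)** Baik, Deift and Johansson [2] proved that, under $\mathrm{Pl}_t$, the variable $(\mu_1-2\sqrt t)/t^{1/6}$ converges in law to the GUE Tracy–Widom variable $\mathsf{TW}$.

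**(C)** Let $T=T(I)$ for a uniform $I\in[n]^k$. Write $\tau=n(1-(1-1/n)^k)$ for its mean and $\sigma^2$ for its variance, and put $\alpha=k/n$. The events that different values occur are negatively correlated, so $\sigma^2\le\min(\tau,n-\tau)$. If $k\to\infty$ and $k=O(n\log n)$, then
$$
\sigma^2\sim ne^{-\alpha}\bigl(1-(1+\alpha)e^{-\alpha}\bigr).
$$
If also $\sigma\to\infty$, then $(T-\tau)/\sigma$ converges in law to $\mathcal N(0,1)$ [6, 16].

**(D)** The singular values of a Ginibre matrix obey the quarter-circle law, with density $\pi^{-1}\sqrt{4-x^2}$ on $[0,2]$ [8]. The circular law is the uniform law on the unit disc. By the large deviation principle of Ben Arous and Zeitouni [3], for each weak neighbourhood of this law there is $c>0$ such that, for large $m$, the empirical eigenvalue distribution lies outside it with probability at most $e^{-cm^2}$.

## 3 Spectra of Permutation Equivariant Weight Matrices

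Let $\Pi_{2k,n}$ be the set of set partitions of $[2k]$ with at most $n$ blocks. For $\pi\in\Pi_{2k,n}$, the $(I,J)$-entry of the orbit basis matrix $X_\pi$ is $1$ if the pattern of equalities in $(I,J)$ is exactly $\pi$, and is $0$ otherwise. These matrices form a basis of $\mathrm{End}_{S_n}((\mathbb R^n)^{\otimes k})$ [12]. Writing $u_\pi$ for $n$ minus the number of blocks, $X_\pi$ has $n!/u_\pi!$ non-zero entries.

**Definition 1.** The **random weight matrix** is
$$
W=\sum_{\pi\in\Pi_{2k,n}}w_\pi X_\pi,
$$
where the $w_\pi$ are independent $\mathcal N(0,1)$ variables. The **logarithmic spectrum** $\mathcal L(G)$ of an invertible matrix $G$ is the empirical distribution of $\log|z|^2$, where $z$ runs over either the eigenvalues or the singular values of $G$.

Every statement about $\mathcal L$ below holds for both choices.

### 3.1 The Schur–Weyl Blocks of $W$

Let $M_t$ be the permutation representation on injective $t$-tuples in $[n]$. Sorting tuples by their equality pattern $\beta\in\Pi_{k,n}$ splits $(\mathbb R^n)^{\otimes k}$ orthogonally into $S(k,t)$ copies of each $M_t$. For $x\in V_\lambda^t$, define $\iota_x:V_\lambda\to M_t$ by
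$$
(\iota_xz)(g(1),\dots,g(t))=\sqrt{f^\lambda/(n)_t}\;\langle z,gx\rangle\qquad(g\in S_n).
$$
By Frobenius reciprocity these are all the equivariant maps $V_\lambda\to M_t$. By Schur orthogonality, $\iota_x^\top\iota_{x'}=\langle x,x'\rangle\,\mathrm{Id}$.

Choose an orthonormal basis of each $V_{\lambda,\mu}$. Then $W$ is orthogonally conjugate to $\bigoplus_\lambda \mathrm{Id}_{f^\lambda}\otimes W_\lambda$. The rows and columns of $W_\lambda$ are indexed by pairs $(\beta,x)$, where $x$ is a basis vector of some $V_{\lambda,\mu}$ and $\beta$ has $|\mu|$ blocks. We call $\mu$ the **shape** of the index. The size of $W_\lambda$ is
$$
m_\lambda=\sum_{\mu\prec\lambda}S(k,|\mu|)f^\mu .
$$

For $0\le t,s\le n$, put $u_{t,s}(g)=|\{t+1,\dots,n\}\cap g\{s+1,\dots,n\}|$. Define a symmetric bilinear form on $V_\lambda\otimes V_\lambda$ by

$$
\Gamma_{t,s}(x\otimes y,\,x'\otimes y')=\sum_{g\in S_n}\frac{\langle x,gy\rangle\langle x',gy'\rangle}{u_{t,s}(g)!}. \tag{3}
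$$

It is positive definite by Schur orthogonality, and it is invariant under $S_t\times S_s$. The summands $V_{\lambda,\mu}\otimes V_{\lambda,\nu}$ of $V_\lambda^t\otimes V_\lambda^s$ are absolutely irreducible and pairwise non-isomorphic. Hence they are $\Gamma_{t,s}$-orthogonal, and on each of them the form is a positive multiple $v_\lambda(\mu,\nu)$ of the inner product. Replacing $g$ by $g^{-1}$ shows that $v_\lambda$ is symmetric.

**Proposition 2.** *For each $\lambda$, the entries of $W_\lambda$ are independent centred Gaussians. An entry with row shape $\mu$ and column shape $\nu$ has variance $v_\lambda(\mu,\nu)$.*

*Proof.* Different pairs of row and column patterns use disjoint sets of weights. Fix such a pair, with $t$ and $s$ blocks respectively. The set partitions $\pi$ that restrict to it correspond to the double cosets $K_tg_\pi K_s$. Here $u_{t,s}(g_\pi)=u_\pi$, and the double coset has $(n-t)!(n-s)!/u_\pi!$ elements.

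On the support of $X_\pi$, every entry of $\iota_x\iota_y^\top$ equals $f^\lambda\langle x,g_\pi y\rangle/\sqrt{(n)_t(n)_s}$. The $(x,y)$-entry of $W_\lambda$ is therefore

$$
\frac{\langle W,\iota_x\iota_y^\top\rangle}{f^\lambda}=\sum_\pi w_\pi\,\frac{\sqrt{(n-t)!\,(n-s)!}}{u_\pi!}\,\langle x,g_\pi y\rangle. \tag{4}
$$

These variables are jointly Gaussian with covariance (3), which is diagonal in the chosen basis. ∎

In particular, $W$ is almost surely invertible. Different blocks $W_\lambda$ are correlated, but we never need their joint law.

### 3.2 The Variance Profile

We first calculate $v_\lambda$ at the smallest shape. For $\mu\vdash t$, let $h_i=\mu_i'+\mu_1-i$, for $1\le i\le\mu_1$, be the hook lengths in the first row. Put
$$
H(\mu)=\prod_ih_i,\qquad c(\mu)=\frac1{f^\mu}\sum_{g\in S_t}2^{\mathrm{fix}(g)}\chi^\mu(g),
$$
where $\mathrm{fix}(g)$ counts fixed points. First-row hook products also occur in Lindzey's formula for the eigenvalues of the derangement graph [7]. Since the $h_i$ are distinct positive integers,

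$$
\prod_i(1+h_i)\le(\mu_1+1)H(\mu). \tag{5}
$$

**Proposition 3.** *If $j=|\bar\lambda|$, then $v_\lambda(\bar\lambda,\bar\lambda)=j!\,c(\bar\lambda)/f^{\bar\lambda}$. Moreover, $H(\mu)\le c(\mu)\le(\mu_1+1)H(\mu)$ for every $\mu$.*

*Proof.* For a partial matching $\eta\subseteq[j]\times[j]$, define two matrices on $M_j$. The matrix $X_\eta$ indicates that $\{(p,q):I_p=J_q\}$ equals $\eta$, and $R_\eta$ indicates that this set contains $\eta$. Then
$$
X_\eta=\sum_{\eta'\supseteq\eta}(-1)^{|\eta'|-|\eta|}R_{\eta'}.
$$
Give every $\eta$ an independent standard Gaussian weight $w_\eta$. This includes any $\eta$ with $X_\eta=0$, which has no effect. By the proof of Proposition 2, the $\lambda$-block of $\sum w_\eta X_\eta$ has $(f^{\bar\lambda})^2$ entries, each of variance $v_\lambda(\bar\lambda,\bar\lambda)$.

The matrix $R_\eta$ factors equivariantly through $M_{|\eta|}$, which does not contain $V_\lambda$ if $|\eta|<j$. Only the perfect matchings $g\in S_j$ remain, and by (4) they act on $V_{\bar\lambda}$ as group elements. So the block is
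$$
\sum_{g\in S_j}\xi_g\,g,\qquad \xi_g=\sum_{\eta\subseteq g}(-1)^{j-|\eta|}w_\eta .
$$
Counting common submatchings gives $\mathbb E\,\xi_g\xi_{g'}=2^{\mathrm{fix}(g^{-1}g')}$. The expected squared Frobenius norm of the block is thus $j!\,f^{\bar\lambda}c(\bar\lambda)$, which proves the first claim.

Next, $2^{\mathrm{fix}(g)}$ counts the subsets of $[t]$ that contain the support of $g$, and $\sum_{g\in S_r}\chi^\mu(g)=r!f^{\mu/(r)}$. Hence $c(\mu)$ is the sum over $r\ge0$ of the expression in (A). The term with $r=\mu_1$ is $H(\mu)$. Every other term is non-negative and at most $h_{i_1}\cdots h_{i_r}$, because $r-p\le\mu_1-i_p$. The second claim now follows from (5). ∎

**Example 4.** Take $k=2$ and $n\ge4$. The blocks for $(n-2,2)$ and $(n-2,1,1)$ are scalars, and they account for $n^2-3n+1$ of the $n^2$ eigenvalues. Since $c((2))=5$ and $c((1,1))=3$, their variances are $10$ and $6$.

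We now compare the other shapes with the smallest one.

**Proposition 5.** *For all $\mu,\nu\prec\lambda$,*
$$
\left|\log\frac{v_\lambda(\mu,\nu)}{v_\lambda(\bar\lambda,\bar\lambda)}\right|\le3\bigl(|\mu|+|\nu|-2|\bar\lambda|\bigr)\log n .
$$

*Proof.* One can pass from $\mu$ to $\bar\lambda$ by removing one box at a time, through partitions $\prec\lambda$. By symmetry, it suffices to show that one step, from $\mu\vdash t$ to $\mu^-$, changes $v_\lambda(\cdot,\nu)$ by a factor of at most $n^3$ in either direction.

*Step 1.* We construct a unit vector $x\in V_{\lambda,\mu^-}$ whose projection $x_\mu$ onto $V_{\lambda,\mu}$ satisfies $q:=\|x_\mu\|^2\ge n^{-2}$.

The horizontal strip $\lambda/\mu^-$ has $r=n-t+1$ boxes. Their contents are distinct, and two contents differ by $1$ only for neighbours in a row. For an ordering $a=(a_1,\dots,a_r)$ of these contents, set
$$
\Omega(a)=\prod_{i<i'}\Bigl(1+\frac1{a_{i'}-a_i}\Bigr)\ge0.
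$$
We have $\sum_a\Omega(a)=r!$. Indeed, the antisymmetrisation of $\prod_{i<i'}(a_{i'}-a_i+1)$ has degree at most $\binom r2$, so its leading part shows that it is $r!$ times the Vandermonde product.

Fix a standard tableau of shape $\mu^-$, and extend it by placing $t,\dots,n$ in the order $a$. The result is standard exactly when $\Omega(a)>0$. Let $e_a$ be its vector in Young's orthogonal form [17], and put
$$
x=\sum_a\sqrt{\Omega(a)/r!}\;e_a .
$$
The adjacent transposition that exchanges $a_i$ and $a_{i+1}$ sends $e_a$ to $\delta^{-1}e_a+\sqrt{1-\delta^{-2}}\,e_{a'}$, where $\delta=a_{i+1}-a_i$ and $a'$ is the new ordering. It fixes $x$, since $\Omega(a')/\Omega(a)=(1-\delta^{-1})/(1+\delta^{-1})$. Hence $x$ is fixed by $K_{t-1}$ and lies in $V_{\lambda,\mu^-}$.

Let $a_0$ be the content of the box $\mu/\mu^-$. The vector $x_\mu$ consists of the terms with $a_1=a_0$. Summing over the orderings of the other contents $b$ gives
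$$
q=\frac1r\prod_{b\ne a_0}\Bigl(1+\frac1{b-a_0}\Bigr).
$$
This box is leftmost in its row of the strip, so $a_0-1$ is not among the contents. Therefore $q\ge r^{-1}\prod_{i=2}^r(1-1/i)=r^{-2}\ge n^{-2}$.

*Step 2.* Fix a unit vector $y\in V_{\lambda,\nu}$, and write $Q_t(z)=\Gamma_{t,|\nu|}(z\otimes y,z\otimes y)$. Since $u_{t-1,s}-u_{t,s}\in\{0,1\}$, we have $Q_{t-1}\le Q_t\le nQ_{t-1}$. As $x\in V_\lambda^t$,
$$
q\,v_\lambda(\mu,\nu)\le Q_t(x)\le nQ_{t-1}(x)=n\,v_\lambda(\mu^-,\nu).
$$
For the reverse bound, let $z=x_\mu/\sqrt q$, and let $z'\in V_\lambda^{t-1}$ be its average over $K_{t-1}$. Then $\langle z',x\rangle=\sqrt q$. The form $Q_{t-1}$ is convex and $K_{t-1}$-invariant, so
$$
q\,v_\lambda(\mu^-,\nu)\le Q_{t-1}(z')\le Q_{t-1}(z)\le Q_t(z)=v_\lambda(\mu,\nu).\qquad∎
$$

Bounds of this kind determine the logarithmic spectrum of a block.

**Proposition 6.** *Let $G$ be an $m\times m$ matrix of independent centred Gaussians with variances $v_{ij}$. Suppose that $|\log(mv_{ij})-b|\le\delta_i+\delta_j$, for numbers $\delta_i\ge0$ with average $\bar\delta$. Then*
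$$
\mathbb E\int|x-b|\,d\mathcal L(G)(x)\le5+6\bar\delta .
$$

*Proof.* Rescale so that $b=0$. For eigenvalues or singular values $z_i$,
$$
\sum_i\bigl|\log|z_i|^2\bigr|=2\sum_i\log_+|z_i|^2-\log(\det G)^2\le2\log\det(\mathrm{Id}+GG^\top)-\log(\det G)^2,
$$
where we use Weyl's inequalities in the case of eigenvalues.

By the Cauchy–Binet formula, $\det(\mathrm{Id}+GG^\top)$ is the sum of the squares of all minors of $G$. The expected square of an $r\times r$ minor is the permanent of its variances, which is at most $r!\,m^{-r}e^{2m\bar\delta}$. Since $\sum_r\binom mr^2r!\,m^{-r}\le2^m$, Jensen's inequality gives
$$
\mathbb E\log\det(\mathrm{Id}+GG^\top)\le m(\log2+2\bar\delta).
$$

Multiply row $i$ and column $i$ by $e^{\delta_i/2}$, for every $i$. The new matrix $G'$ has all variances at least $1/m$. Write $(\det G')^2$ as the product of the squared distances from each row to the span of the preceding rows. Given those rows, the distance to a span of codimension $r$ has a square that is a combination of $r$ independent $\chi_1^2$ variables, with coefficients at least $1/m$. By concavity, and because $\mathbb E\log\chi^2_1>-2$, its expected logarithm is at least $\log(r/m)-2$.

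Summing over $1\le r\le m$ gives $\mathbb E\log(\det G')^2\ge-3m$. Hence $\mathbb E\log(\det G)^2\ge-m(3+2\bar\delta)$, and the claim follows. ∎

### 3.3 A Typical Block

The block $W_\lambda$ carries a proportion $P(\lambda)=m_\lambda f^\lambda/N$ of the spectrum. Draw $\lambda$ from $P$, draw a uniform index of $W_\lambda$, and let $\mu$ be its shape. Put $T=|\mu|$ and $D=|\mu|-|\bar\lambda|$.

The pair $(\lambda,\mu)$ has probability $S(k,|\mu|)f^\mu f^\lambda/N$. By Pieri's rule, a given $\mu\vdash t$ therefore has probability
$$
p_t\,\mathrm{Pl}_t(\mu),\qquad p_t=S(k,t)(n)_t/N .
$$
Consequently, $(T,\mu_1)$ has the same law as $(T(I),L(I))$ for a uniform tuple $I$.

**Proposition 7.** *We have $\mathbb ED\le8\min(1,k/n)\,e^{k/n}$.*

*Proof.* Suppose that $|\bar\lambda|=t-d$. As $\mu\prec\lambda$ implies $\bar\lambda\prec\mu$, Pieri's rule gives $\dim V_\lambda^t\le\binom tdf^{\bar\lambda}$. The sum of $f^\lambda f^{\bar\lambda}$ over these $\lambda$ is at most $\dim M_{t-d}$. Hence
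$$
\mathbb P(D=d\mid T=t)\le\binom td\frac{(n)_{t-d}}{(n)_t}\le\frac{x^d}{d!},\qquad x=\frac t{n-t+1}.
$$
If $x\le1$, the conditional mean is at most $xe^x$. If $x>1$, it is at most $6x+2$, because $x^d/d!\le2^{-d}$ for $d\ge6x$. In both cases it is at most $8x$. To finish, we use $T\le\min(k,n)$ and
$$
\mathbb E\,\frac1{n-T+1}=\sum_{t\le n}\frac{S(k,t)(n+1)_t}{(n+1)N}\le\frac{(n+1)^{k-1}}{n^k}\le\frac{e^{k/n}}n.\qquad∎
$$

The next result shows that, up to a polynomial factor, the hook product of the first row typically depends only on the length of that row.

**Proposition 8.** *Under $\mathrm{Pl}_t$, for $t\ge1$, we have $\mathbb E\,\bigl|\log H(\mu)-\tfrac12\mu_1\log t\bigr|\le2\log(t+1)$.*

*Proof.* Write $L=\mu_1$. We compare $\mu$ with $\bar\mu$, in which the first row is deleted, and with $\mu^+$, in which it is duplicated. The first-row hook lengths of $\mu^+$ are $h_i+1$. The hook length formula and (5) give
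$$
R_-:=\frac{\mathrm{Pl}_{t-L}(\bar\mu)}{\mathrm{Pl}_t(\mu)}=\frac{H(\mu)^2}{(t)_L}\ge\frac{H(\mu)^2}{t^L},
$$
$$
R_+:=\frac{\mathrm{Pl}_{t+L}(\mu^+)}{\mathrm{Pl}_t(\mu)}=\frac{(t+L)_L}{H(\mu^+)^2}\ge\frac{t^L}{(t+1)^2H(\mu)^2}.
$$
Both maps $\mu\mapsto\bar\mu$ and $\mu\mapsto\mu^+$ are injective on partitions of $t$, and $L$ takes $t$ values. Hence $\mathbb ER_\pm\le t$, and so $\mathbb E\log(1+R_\pm)\le\log(t+1)$. Now take expectations in
$$
|2\log H(\mu)-L\log t|\le\log(1+R_-)+\log(1+R_+)+2\log(t+1).\qquad∎
$$

### 3.4 The Logarithmic Spectrum

These propositions yield our main estimate.

**Theorem 9.** *Let $z_1,\dots,z_N$ be the eigenvalues, or the singular values, of $W$, in increasing order of modulus. Let $y_1\le\dots\le y_N$ be the logarithms of the numbers (1). For all $n,k\ge2$,*
$$
\mathbb E\;\frac1N\sum_{i=1}^N\bigl|\log|z_i|^2-y_i\bigr|\le C\,e^{k/n}\log k .
$$

*Proof.* The average on the left is the Wasserstein-1 distance between $\mathcal L(W)$ and the law of

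$$
Y=\log N-\log\binom nT+\tfrac12\mu_1\log T. \tag{6}
$$

Put $b_\lambda=\log\bigl(m_\lambda v_\lambda(\bar\lambda,\bar\lambda)\bigr)$. We have $\mathcal L(W)=\sum_\lambda P(\lambda)\mathcal L(W_\lambda)$. By Propositions 2, 5 and 6, the expected distance from $\mathcal L(W)$ to the law of $b_\lambda$ is at most $5+18\,\mathbb ED\,\log n$. This is of the required order by Proposition 7, because $\min(1,k/n)\log n\le2\log k$.

It remains to bound $\mathbb E|b_\lambda-Y|$. Let $\Psi(\mu)=|\mu|!\,H(\mu)/f^\mu$. By Proposition 3,
$$
b_\lambda-Y=\log\frac{m_\lambda}{S(k,T)f^\mu}+\log\frac{\Psi(\bar\lambda)}{\Psi(\mu)}+\log\frac{c(\bar\lambda)}{H(\bar\lambda)}+\log p_T+\Bigl(\log H(\mu)-\tfrac12\mu_1\log T\Bigr).
$$
We bound the mean absolute value of each term.

1. The first term is non-negative, and its mean is the conditional entropy of $\mu$ given $\lambda$. For each $\lambda$, at most $k^d$ possible shapes have $D=d$, so the weights $2^{-D-1}k^{-D}$ sum to at most $1$. Gibbs' inequality gives the bound $\mathbb ED\,\log(2k)+\log2$.
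2. Adding a box, up to total size $k$, multiplies each of $|\mu|!$, $f^\mu$ and $H(\mu)$ by a factor in $[1,k]$. For $f^\mu$ this follows from the branching rule. For $H(\mu)$ it follows from (5) if the box is in the first row, and otherwise a single $h_i$ increases by one. This gives the bound $2\,\mathbb ED\,\log k$.
3. The third term lies in $[0,\log(k+1)]$, by Proposition 3.
4. The fourth term contributes the entropy of $T$, which is at most $\log k$.
5. The last term contributes at most $2\log(k+1)$, by Proposition 8.

The total is at most $C(1+\mathbb ED)\log k$, and Proposition 7 completes the proof. ∎

The variable $Y$ has two sources of randomness, namely $T$ and $\mu_1$. With $\tau$ and $\sigma$ as in (C), their scales and the centre of $Y$ are
$$
A=\sigma\left|\log\frac\tau{n-\tau}\right|,\qquad B=\tfrac12\tau^{1/6}\log\tau,\qquad y_*=\log N-\log\binom n\tau+\sqrt\tau\log\tau .
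$$
The binomial coefficient here is defined by the Gamma function.

**Theorem 10 (Bulk Limit Law).** *Suppose that $k\to\infty$, that $e^{3k/n}/n\to0$, and that $A/(A+B)\to\rho$. Then the empirical distribution of*
$$
\frac{\log|z_i|^2-y_*}{A+B},\qquad 1\le i\le N,
$$
*converges weakly in probability to the law of $\rho Z+(1-\rho)\mathsf{TW}$, where $Z\sim\mathcal N(0,1)$ is independent of $\mathsf{TW}$.*

*Proof.* The hypotheses force $n\to\infty$ and $h:=\min(\tau,n-\tau)\to\infty$. We may pass to subsequences along which each of $\alpha=k/n$ and $\sigma$ is either bounded or tends to infinity.

First, the error in Theorem 9 is $o(A+B)$. If $\alpha$ is bounded, then $\tau\asymp k$ and the error is $O(\log k)=o(B)$. If $\alpha\to\infty$, then $A\sim\alpha\sqrt n\,e^{-\alpha/2}$ by (C), and the error divided by $A$ is
$$
O\Bigl(\frac{\log n}\alpha\sqrt{e^{3\alpha}/n}\Bigr).
$$
When $\alpha\le\frac14\log n$, this is $O(n^{-1/8}\log n)$. Otherwise it tends to $0$ by hypothesis. So it suffices to find the limit law of $(Y-y_*)/(A+B)$.

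Let $\phi(x)=-\log\binom nx$. Then $\phi'(\tau)=\log\frac\tau{n-\tau}+O(1/h)$, and $\phi''=O(1/h)$ within distance $h/2$ of $\tau$. Also $T-\tau=O_P(\sigma)$ and $\sigma^2\le h$. Put $\zeta=(\mu_1-2\sqrt T)/T^{1/6}$. A Taylor expansion of (6) gives
$$
Y-y_*=(T-\tau)\log\frac\tau{n-\tau}+(1+o_P(1))\,B\zeta+O_P(\log\tau).
$$
Since $T\to\infty$ in probability, (B) shows that the conditional law of $\zeta$ given $T$ converges in probability to that of $\mathsf{TW}$. If $\sigma\to\infty$, the result now follows from (C) and the symmetry of $Z$.

If $\sigma$ is bounded, then (C) forces $\alpha\to0$ and $\sigma^2\sim k^2/(2n)=O(1)$. Hence $A=O(kn^{-1/2}\log n)=O(\log k)=o(B)$. In this case $\rho=0$ and the first term is negligible, so the result holds again. ∎

### 3.5 The Relationship between $n$ and $k$

Comparing $A$ with $B$ locates the two Tracy–Widom regimes.

**Corollary 11.** *Suppose that $k\to\infty$ and $e^{3k/n}/n\to0$. Put*
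$$
\gamma_1=\frac k{n^{3/5}},\qquad\gamma_2=\frac{|k-n\log2|}{n^{2/3}\log n}.
$$
*The limit in Theorem 10 is Tracy–Widom if $\min(\gamma_1,\gamma_2)\to0$, and Gaussian if $\min(\gamma_1,\gamma_2)\to\infty$. If $\gamma_1$ or $\gamma_2$ tends to $\gamma\in(0,\infty)$, then the limit is the convolution given, respectively, by*
$$
\frac\rho{1-\rho}=\frac{2\sqrt2}3\,\gamma^{5/6}\qquad\text{or}\qquad\frac\rho{1-\rho}=2^{7/6}\sqrt{1-\log2}\;\gamma .
$$

*Proof.* We use (C) along subsequences on which $\alpha$ converges in $[0,\infty]$. If $\alpha\to0$, then
$$
\frac AB\sim\sqrt2\,\gamma_1^{5/6}\,\frac{\log(n/k)}{\log k}.
$$
Here $\log(n/k)=\frac23\log k-\frac53\log\gamma_1\to\infty$, which gives the stated limits as $\gamma_1$ tends to $0$, $\gamma$ or $\infty$.

If $\alpha\to\log2$, then $\sigma^2\sim n(1-\log2)/4$ and $B\sim2^{-7/6}n^{1/6}\log n$. Also
$$
\log\frac\tau{n-\tau}=(2+o(1))(\alpha-\log2)+O(1/n).
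$$
Hence $A/B=\bigl(2^{7/6}\sqrt{1-\log2}+o(1)\bigr)\gamma_2+o(1)$.

For any other limit of $\alpha$, the scale $A$ is at least of order $n^{1/3}$, so $A/B\to\infty$. ∎

The second regime has a simple cause. At $k=n\log2$, a typical tuple uses half of the available values. The factor $\binom nT$ in (1) is then at its maximum, so the fluctuations of $T$ have no first-order effect.

In all of these cases $A+B\to\infty$ and the limit law has no atoms. So, whatever common variance is given to the weights, the proportion of singular values in a fixed compact subset of $(0,\infty)$ tends to zero.

We now find where the behaviour of a dense layer returns. Since $\mathbb E\|W\|_F^2=N^2$, the natural normalisation is $W/\sqrt N$.

**Theorem 12 (Circular Law Threshold).** *Let $k\to\infty$, with $n\ge2$ fixed or varying, and put $\theta=ne^{-2k/n}$. The following limits hold weakly in probability.*

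1. *If $\theta\to\infty$, the eigenvalue and singular value distributions of $W/\sqrt N$ converge to the point mass at $0$.*
2. *If $\theta\to0$, they converge to the circular law and the quarter-circle law, respectively.*

*Proof.* (1) Let $r=\min(k,n)$, which tends to infinity. We have $e^{k/n}\log k=O(\sqrt r\log r)$ and, by (B), $\mu_1\log T=O_P(\sqrt r\log r)$. By Theorem 9, it suffices to show that $\log\binom nT/(\sqrt r\log r)\to\infty$ in probability.

Now $\tau\asymp r$ and $n-\tau\sim\sqrt{\theta n}$. For each fixed $K$, Chebyshev's inequality gives $\min(T,n-T)\ge K\sqrt r$ with probability tending to $1$. On this event, for large $r$,
$$
\log\binom nT\ge\log\binom n{\lceil K\sqrt r\rceil}\ge\frac K3\sqrt r\log r .
$$

(2) The space of equivariant matrices has two orthonormal bases. One consists of the normalised $X_\pi$, and the other of the matrices $\iota_x\iota_y^\top/\sqrt{f^\lambda}$. The coordinates of $W$ in these bases are $\sqrt{n!/u_\pi!}\,w_\pi$ and $\sqrt{f^\lambda}\,W_\lambda(i,j)$. If $O$ is the orthogonal change of basis, then
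$$
\kappa_{\lambda ij}:=\frac{f^\lambda}{n!}\operatorname{Var}W_\lambda(i,j)=\sum_\pi\frac{O_{\lambda ij,\pi}^2}{u_\pi!}\in(0,1].
$$
The squares of the entries of $O$ form a doubly stochastic matrix, so Jensen's inequality gives

$$
\sum_{\lambda,i,j}-\log\kappa_{\lambda ij}\le\sum_\pi\log u_\pi!. \tag{7}
$$

A uniform $2k$-tuple misses exactly $u$ values with probability at most $\binom nu(1-u/n)^{2k}\le\theta^u/u!$. Hence at most $\theta^uN^2/n!$ set partitions have $u_\pi=u$. For $m_\lambda>0$, define
$$
\ell_\lambda=\frac{P(\lambda)}{\mathrm{Pl}_n(\lambda)}=\frac{m_\lambda\, n!}{Nf^\lambda},\qquad\varepsilon_\lambda=\frac1{m_\lambda^2}\sum_{i,j}-\log\kappa_{\lambda ij}.
$$
Since $P(\lambda)\ell_\lambda=m_\lambda^2n!/N^2$ and $\sum m_\lambda^2=|\Pi_{2k,n}|$, this count and (7) give
$$
\mathbb E\,\ell_\lambda\le\sum_{u\ge0}\theta^u\to1,\qquad\mathbb E\,\ell_\lambda\varepsilon_\lambda\le\sum_{u\ge2}\theta^u\log u!\to0 .
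$$
The first of these estimates is a version of Fulman's upper bound [4].

As $\mathbb E\,\ell_\lambda^{-1}\le1$, we obtain $\mathbb E(\ell_\lambda+\ell_\lambda^{-1}-2)\to0$. Thus $\ell_\lambda\to1$ and $\varepsilon_\lambda\to0$ in $P$-probability. Moreover, $\theta\to0$ forces $k/n\to\infty$, so $m_\lambda\ge\ell_\lambda n^{k-n}\to\infty$ in $P$-probability. It is enough to prove the two laws for $W_\lambda/\sqrt N$ along any sequence of $\lambda$ with these three properties.

Write $W_\lambda/\sqrt N=\sqrt{\ell_\lambda}\,G$ and $m=m_\lambda$. By Proposition 2, $G$ has independent entries of variances $\kappa_{\lambda ij}/m$. Its relative entropy with respect to a Ginibre matrix $G_0$ is
$$
\tfrac12\sum_{i,j}(\kappa_{\lambda ij}-1-\log\kappa_{\lambda ij})\le\tfrac12\varepsilon_\lambda m^2 .
$$
For any measurable set $\mathcal E$, the standard entropy inequality gives
$$
\mathbb P(G\in\mathcal E)\le\frac{\varepsilon_\lambda m^2/2+\log2}{-\log\mathbb P(G_0\in\mathcal E)}.
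$$
Together with (D), this proves the circular law.

Finally, couple the matrices by $G_{ij}=\sqrt{\kappa_{\lambda ij}}\,(G_0)_{ij}$. Since $(1-\sqrt\kappa)^2\le-\log\kappa$ on $(0,1]$, we have $m^{-1}\mathbb E\|G-G_0\|_F^2\le\varepsilon_\lambda$. The Hoffman–Wielandt inequality for singular values transfers the quarter-circle law from $G_0$ to $G$. ∎

### 3.6 A Balanced Initialisation

The spread in Theorem 10 can be removed by letting the variance depend on the diagram.

> **Procedure 1: How to Initialise an $S_n$-Equivariant Layer on $(\mathbb R^n)^{\otimes k}$.**
>
> For each orbit basis diagram $\pi\in\Pi_{2k,n}$, independently:
>
> 1. Let $t$ be its number of blocks.
> 2. If every block meets both rows, draw $w_\pi$ from $\mathcal N\bigl(0,\,1/(t!\,S(k,t))\bigr)$.
> 3. Otherwise, start $w_\pi$ at $0$.

**Proposition 13.** *The matrix $\widetilde W$ given by Procedure 1 satisfies $\mathbb E\,\widetilde W\widetilde W^\top=\mathrm{Id}$. As $k\to\infty$, it obeys the circular and quarter-circle laws for every choice of $n=n(k)\ge2$.*

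*Proof.* For the diagrams in Step 2, we have $s=t$ and $u_\pi=n-t$ in (4), and $g_\pi$ runs over $S_t$. The entries of the blocks are therefore $\sum_{g\in S_t}w_g\langle x,gy\rangle$, with independent weights for different pairs of patterns. As in [1], Schur orthogonality for $S_t$ splits $\widetilde W_\lambda$ into Ginibre matrices. There is one of size $S(k,|\mu|)f^\mu$ for each $\mu\prec\lambda$, which proves the first claim.

By (D), it remains to show that $S(k,T)f^\mu\to\infty$ in probability. We have $\mathbb P(T=1)=n^{1-k}\to0$. For $2\le t<k$, we have $S(k,t)\ge\binom{k-1}{t-1}\ge k-1$. For $t=k$ and fixed $K$, we have $\mathrm{Pl}_k(f^\mu\le K)\le2^kK^2/k!\to0$. ∎

### 3.7 Adding Features

Suppose that the layer acts on $(\mathbb R^n)^{\otimes k}\otimes\mathbb R^p$, with an independent standard Gaussian weight for each diagram and each pair of channels. This multiplies the number of indices of every shape by $p$, and it changes neither $v_\lambda$ nor the law of $(\lambda,\mu)$. The proof of Theorem 9 then bounds the distance from the logarithmic spectrum to the law of $Y+\log p$, with the same constant. So Theorem 10 holds for every $p=p(k)$, with $y_*+\log p$ in place of $y_*$. Widening the layer does not reduce the spread.

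### 3.8 Limitations and Discussion

Two ranges are not fully described. Between $\frac13n\log n$ and $\frac12n\log n$, we prove that the normalised spectrum collapses, but the error in Theorem 9 is too large to identify its fluctuations. We also do not find the limit inside the window $k=\frac12n\log n+O(n)$.

Our results concern the bulk of the spectrum, for Gaussian weights and equal input and output orders. The limit laws require $k\to\infty$, whereas current networks use small $k$. For small $k$, the exact descriptions in Propositions 2 and 3 are the more useful statements.

## 4 Conclusion

We have shown that the Schur–Weyl blocks of a randomly initialised permutation equivariant weight matrix have independent entries, and that their scales are governed by the first row of a Plancherel random partition. This expresses the spectrum through two statistics of an index tuple: its number of distinct values and the longest increasing subsequence among their first occurrences. The competition between the two produces Gaussian and Tracy–Widom bulk laws. The circular law appears at $k=\frac12n\log n$, and Procedure 1 recovers it for every $n$ as $k\to\infty$.
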